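\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathcal{R}_{\mathcal{Z}}(T)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Price of Proper Learning in Steady-state Based Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online control of a known, undisturbed linear system. Regret is measured against the set $\cZ$ of steady-states of $(\gamma,\kappa)$-strongly stabilizing affine controllers, a benchmark due to Hebbar, Hutchinson, Alizadeh and Langbort. Their algorithm is \emph{proper}: it applies only controllers from the benchmark class. We determine the best worst-case guarantee that a proper algorithm can have. For all $M\ge2$, $\kappa\ge1$ and $0<\gamma\le1/8$, we construct a system with $M$ inputs and $2M$ states on which every proper learner has expected regret $\Omega(GD\min\{T,\sqrt{M\kappa T/\gamma}\})$ for some fixed sequence of \emph{convex} $G$-Lipschitz costs. Here $D$ is the diameter of $\cZ$. For initial states in $\cZ$, a proper learner attains this rate on every system, even with non-convex Lipschitz costs. Convexity is therefore of no worst-case benefit to a proper learner, although it removes the factor $\sqrt M$ when inputs are unrestricted. We also show that a deterministic proper learner can have sublinear regret on convex Lipschitz costs if and only if $\cZ$ is convex.
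\end{abstract}

\section{Introduction}

Online non-stochastic control asks how well a dynamical system can be operated when its costs are revealed only as they are incurred \cite{agarwal}. The answer depends on the benchmark. It can also depend on whether the learner has to obey the same restrictions as the benchmark, which is the subject of this paper.

We work with the linear time-invariant system
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\bR^N,\quad u_t\in\bR^M,
\end{equation}
in which the learner pays a cost $f_t(x_t)$ at each of $T$ steps. Hebbar and Langbort \cite{hl} proposed comparing the total cost with that of the best steady-state under a constant input. They showed that gradient descent gives dimension-free $\cO(\sqrt T)$ regret for convex costs.

Hebbar, Hutchinson, Alizadeh and Langbort \cite{hhal} enlarged this benchmark to the set $\cZ$ of steady-states of controllers $u=-Kx+v$, where $K$ is $(\gamma,\kappa)$-strongly stabilizing and $v$ lies in a bounded convex set $\cU$. Because $\cZ$ can be non-convex, they use a batched, randomized Follow-the-Perturbed-Leader (FTPL) method. With Lipschitz constant $G$, their bound on the expected regret is of order
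\begin{equation}\label{eq:old}
G\bar D\,N^{3/2}\kappa^{3/2}\gamma^{-1}\sqrt T,
\end{equation}
where $\bar D$ bounds the norms of the states and of the points of $\cZ$. They note that the guarantee also holds for non-convex costs.

It is natural to suspect that a method which ignores convexity pays for randomization and dimension needlessly. If arbitrary inputs are allowed, this is so. Every point of $\conv\cZ$ is an equilibrium of \eqref{eq:dyn}, and gradient descent can be run on that convex set. Doing so, however, uses controllers that the benchmark is denied. The algorithm of \cite{hhal} is \emph{proper}, meaning that each controller it applies belongs to the benchmark class. We therefore ask: how small can the regret of a proper learner be?

We answer this up to a universal constant for $M\ge2$ and $\gamma\le1/8$. Let $D$ be the diameter of $\cZ$, let the system start in $\cZ$, and let the costs be $G$-Lipschitz and fixed in advance. In the worst case over systems, the optimal regret of proper learners is
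\begin{equation}\label{eq:new}
\Theta\Big(GD\min\big\{T,\sqrt{M\kappa T/\gamma}\big\}\Big),
\end{equation}
\emph{whether or not the costs are convex}.

Our main contribution is the lower bound in \eqref{eq:new} for convex costs. It allows the learner to randomize, to change its controller at every step, and to use unlimited computation. The difficulty is that fast switching produces trajectories that no single controller can. If switching let the learner undercut the benchmark by any fixed amount per step, that gain would swamp a $\sqrt T$ term. We design a system on which all strongly stabilizing gains are forced to share one Lyapunov function, and derive from it an exact inequality that excludes such a gain.

Two further results complete the picture. On the same system, proper learners have $\Omega(\sqrt T)$ regret even for i.i.d.\ quadratic costs, the type simulated in \cite{hhal}. And on every system, deterministic proper learning with convex costs is possible exactly when $\cZ$ is convex.

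\subsection{Other related literature}

Many algorithms for online control are improper, since they learn over a convex relaxation of the benchmark class \cite{agarwal,ssh}. Lower bounds for known dynamics include the $\Omega(\sqrt T)$ bound of Simchowitz et al.\ \cite{ssh} and the memory-dependent bound of Kumar et al.\ \cite{kdk}. Xu \cite{xu} proves that online control is equivalent, up to a system-dependent factor, to learning with switching costs. That converse assumes unconstrained inputs. Nakamura et al.\ \cite{nii} treat switching among finitely many controllers as an experts problem. No lower bound that applies to unconstrained learners can yield \eqref{eq:new} for convex costs, because for those learners it is false (Theorem~\ref{thm:upper}(b)).

Our upper bounds combine known tools, and we include them to show that the lower bound is tight. The batching scheme is that of \cite{hhal}, and the gradient method follows \cite{hl,zinkevich}. FTPL for non-convex losses was developed in \cite{agh,sn}. Its analysis through Gaussian width appears in Hazan's text \cite{hazan}, and Lemma~\ref{lem:stab} repeats that argument with an inexact oracle. Suggala and Netrapalli \cite{sn} show that deterministic learners fail on non-convex losses. Theorem~\ref{thm:det} is a counterpart for affine losses and controlled states, which need not stay in $\cZ$.

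The lower bound also borrows several devices. Random signs held constant over blocks are used in \cite{at,kdk}, and indexing experts by sign vectors comes from \cite{bps}. Feldman \cite{feldman} encodes many experts in convex functions through a packing of the sphere. Eliminating the gain from a Lyapunov inequality is standard \cite{boyd}, and Lemma~\ref{lem:diss} is a dissipation inequality in the sense of \cite{willems}.

\subsection{Paper Roadmap}

Section~\ref{sec:setup} defines the benchmark and proper learners. Section~\ref{sec:system} constructs the hard system, and Section~\ref{sec:algo} describes the matching algorithms. The regret bounds are stated in Section~\ref{sec:results}. Proofs not given there are in the Appendix.

\section{Problem Setup}\label{sec:setup}

The learner knows the system, the benchmark class, $G$ and $T$. At time $t$ it chooses $u_t$ using $x_t$, the costs $f_1,\dots,f_{t-1}$ and a private random seed. The function $f_t$ is then revealed. Unless we say otherwise, the adversary is \emph{oblivious}: the costs are fixed before play. As in the analysis of \cite{hhal}, there are no disturbances. Norms are Euclidean for vectors and spectral for matrices.

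\subsection{Notion of Regret}

Fix $\kappa\ge1$ and $\gamma\in(0,1)$, and write
\[
\rho\triangleq1-\gamma,\qquad \tau\triangleq\kappa/\gamma .
\]

\begin{defn}[Benchmark \cite{hhal}]\label{def:bench}
Let $\cK$ be the set of gains $K$ for which $A-BK=P^{-1}JP$ for some $P,J$ with $\|J\|\le\rho$ and $\|P\|\|P^{-1}\|\le\kappa$. Given $\cU\subset\bR^M$, let
\[
\cZ\triangleq\{z: z=(A-BK)z+Bv,\ K\in\cK,\ v\in\cU\}.
\]
The regret is
\[
\Reg\triangleq\sum_{t=1}^Tf_t(x_t)-\min_{z\in\cZ}\sum_{t=1}^Tf_t(z).
\]
\end{defn}

Every $K\in\cK$ satisfies
\begin{equation}\label{eq:decay}
\|(A-BK)^j\|\le\kappa\rho^j,\quad \|(I-A+BK)^{-1}\|\le\tau .
\end{equation}

\begin{defn}[Proper learner]
A learner is \emph{proper} if each of its inputs has the form $u_t=-K_tx_t+v_t$ with $K_t\in\cK$ and $v_t\in\cU$. A learner that may use any $u_t\in\bR^M$ is \emph{unrestricted}.
\end{defn}

The pair $(K_t,v_t)$ may depend on everything the learner knows, including $x_t$. No dwell time is imposed.

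\subsection{Assumptions}

The following assumptions hold throughout, except that Theorem~\ref{thm:quad} uses quadratic costs.

\begin{assum}
The set $\cK$ is non-empty, and $\cU$ is non-empty, compact and convex. The set $\cZ$ has diameter $D>0$, and $x_1\in\cZ$.
\end{assum}

\begin{assum}
Each $f_t:\bR^N\to\bR$ is $G$-Lipschitz.
\end{assum}

Convexity of the costs will be stated wherever it is needed. We record one structural fact.

\begin{lem}[Geometry of $\cZ$]\label{lem:geom}
The set $\cZ$ is compact. For any $K_0\in\cK$, it lies in the subspace $\cS=(I-A+BK_0)^{-1}B\,\bR^M$, whose dimension is at most $M$.
\end{lem}
\begin{proof}
After scaling so that $\|P\|=1$, the pairs $(P,J)$ in Definition~\ref{def:bench} range over a compact set. The closed-loop matrices $\bar A=A-BK$, $K\in\cK$, are those matrices $P^{-1}JP$ that lie in a closed affine subspace, so they also form a compact set. The map $(\bar A,v)\mapsto(I-\bar A)^{-1}Bv$ is continuous, and hence $\cZ$ is compact. Finally, $z=(A-BK)z+Bv$ implies $(I-A+BK_0)z=B(v+(K_0-K)z)$.
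\end{proof}

\section{A Hard System}\label{sec:system}

Let $M\ge2$, $\kappa\ge1$ and $0<\gamma\le1/8$, so that $\rho^4>1/2$. The state is $x=(p,r)\in\bR^M\times\bR^M$, starting from $x_1=0$. Let $\cB=\{m\in\bR^M:\|m\|\le1,\ \langle m,e_M\rangle=0\}$ be a flat unit ball, and set
\begin{equation}\label{eq:hard}
A=\begin{bmatrix}I&0\\0&\rho^2I\end{bmatrix},\quad
B=\begin{bmatrix}I\\ \kappa\rho I\end{bmatrix},\quad
\cU=(1-\rho^2)\cB .
\end{equation}
One can think of $p$ as a position and of $r$ as a slowly decaying mode that any motion excites. In the scaled coordinates $q=r/\kappa$ and $y=(p,q)$, the dynamics are
\begin{equation}\label{eq:scaled}
p_{t+1}=p_t+u_t,\qquad q_{t+1}=\rho^2q_t+\rho u_t .
\end{equation}

The coefficients are chosen so that stabilizing at rate $\rho$ uses up the whole allowance $\kappa$ on the condition number. This has the following consequence.

\begin{lem}[Rigidity]\label{lem:rigid}
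For \eqref{eq:hard}, let $\Lambda=\diag(I,\kappa I)$. Then $K\in\cK$ if and only if $\|\Lambda^{-1}(A-BK)\Lambda\|\le\rho$. Moreover,
\[
\cZ=\{(p,0):\|p-m\|\le\rho^2\|m\|\text{ for some }m\in\cB\}.
\]
In particular, $0\in\cZ$ and $D=2(1+\rho^2)\le4$.
\end{lem}

Thus $\cZ$ is a solid of revolution that is pinched along its axis $e_M$. We single out a point on that axis and a sphere around the axis:
\begin{align*}
c&\triangleq\sqrt{4\rho^4-1}\;e_M,\\
\Sigma&\triangleq\{(c+m)/2:\ m\in\cB,\ \|m\|=1\}.
\end{align*}
If $p=(c+m)/2\in\Sigma$, then $\|p-m\|=\|p-c\|=\rho^2$. Hence $(p,0)\in\cZ$. The center $c/2$ of the sphere is closer to $c$, at squared distance $\rho^4-1/4$. The next lemma says that a proper learner cannot collect this saving without exciting $q$, however it switches.

\begin{lem}[Dissipation]\label{lem:diss}
Every trajectory of a proper learner on \eqref{eq:hard} satisfies $\|y_t\|\le2\sqrt2$ for all $t$, and
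\begin{equation}\label{eq:diss1}
\sum_{t=1}^T\big(\|p_t-c\|^2+2\|q_t\|\big)\ge\rho^4T .
\end{equation}
It also satisfies
\begin{equation}\label{eq:diss2}
\sum_{t=1}^T\big(\|p_t-c\|^2+5\|q_t\|^2\big)\ge\rho^4T-\frac{50}{\gamma}.
\end{equation}
\end{lem}

The last ingredient holds for all inputs. It shows that a cost on $\|r\|$ discourages motion for about $\tau$ steps.

\begin{lem}[Cost of motion]\label{lem:motion}
Let $\mathcal I$ be an interval of at most $\tau$ time steps with first step $t_0$, and let $\hat p=p_{t_0}-q_{t_0}/\rho$. Every trajectory of \eqref{eq:hard} satisfies
\[
\sum_{t\in\mathcal I}\|p_t-\hat p\|\le4\sum_{t\in\mathcal I}\|r_t\|.
\]
\end{lem}

The three lemmas are proved in Appendix~\ref{app:system}.

\section{Online Control Algorithms}\label{sec:algo}

We return to a general system. Following \cite{hhal}, divide the horizon into $N_H=\lceil T/H\rceil$ batches of length $H=\lceil\ln(2\kappa)/\gamma\rceil$, the last of which may be shorter. Since $\ln(2\kappa)\le\kappa$,
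\begin{equation}\label{eq:H}
\kappa\rho^H\le1/2,\qquad H\le2\tau .
\end{equation}
Let $F_n$ be the sum of the costs in batch $n$. Before that batch, the learner selects a target $z^n$, a gain $K^n\in\cK$ and an offset $v^n$ with $z^n=(A-BK^n)z^n+Bv^n$. It applies $u_t=-K^nx_t+v^n$ during the batch. We use two rules for the targets.

\emph{Perturbed leader rule.} Draw $\xi\sim\mathcal N(0,I_N)$ once, and set $\sigma=s\xi$ with $s=4G\sqrt{\pi\tau T}$. A (measurable) oracle returns a point $z^n\in\cZ$ that minimizes
\[
\Psi_n(z)\triangleq\langle\sigma,z\rangle+F_1(z)+\dots+F_{n-1}(z)
\]
over $\cZ$ to within $\epsilon$. As $z^n\in\cZ$, we can take $v^n\in\cU$, and the learner is proper. This is Algorithm~1 of \cite{hhal} with Gaussian noise in place of exponential noise.

\emph{Gradient rule} (for convex costs). Let $z^1=x_1$ and $\eta=D/(G\sqrt{6\tau T})$. Let $z^{n+1}$ be the projection of $z^n-\eta\nabla_n$ onto $\conv\cZ$, where $\nabla_n$ is a subgradient of $F_n$ at $z^n$. By Lemma~\ref{lem:geom}, a suitable pair $(K^n,v^n)$ exists, although $v^n$ may lie outside $\cU$. If $\cZ$ is convex, we can take $v^n\in\cU$, and this learner is proper too.

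\section{Regret Results}\label{sec:results}

Part (a) of the following theorem is our main result.

\begin{thm}[Lower bounds]\label{thm:lower}
Let $M\ge2$, $\kappa\ge1$, $0<\gamma\le1/8$ and $G,D>0$. Consider the system \eqref{eq:hard}, with $\cU$ scaled so that $\cZ$ has diameter $D$. The following hold for every $T\ge1$ and every, possibly randomized, learner.
\begin{enumerate}
\item[(a)] If the learner is proper, some fixed sequence of convex $G$-Lipschitz costs gives
\begin{equation}\label{eq:lower}
\bE[\Reg]\ge10^{-5}GD\min\big\{T,\sqrt{M\tau T}\big\}.
\end{equation}
\item[(b)] If the learner is unrestricted, \eqref{eq:lower} holds for some fixed sequence of $G$-Lipschitz costs, not necessarily convex.
\item[(c)] If the learner is unrestricted, \eqref{eq:lower} with $M$ replaced by $1$ holds for some fixed sequence of convex $G$-Lipschitz costs.
\end{enumerate}
\end{thm}
\begin{proof}(Sketch)
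The full proof is in Appendix~\ref{app:lower}. We place $2^{\Omega(M)}$ well-separated points on $\Sigma$. For (a), the costs on the region that the learner can reach are
\[
f_t(p,r)=\underbrace{\|p-c\|^2}_{(A)}+\underbrace{\psi_t(p)}_{(B)}+\underbrace{3\|r\|}_{(C)} .
\]
Term (B) consists of small bumps with random signs, one at each chosen point. The signs are redrawn about every $\tau$ steps. The curvature of (A) makes the sum convex.

The learner has two ways to try to profit. It can move inside the sphere, which lowers (A), or it can chase the current signs, which lowers (B). Term (C) cancels the first gain by Lemma~\ref{lem:diss} and the second by Lemma~\ref{lem:motion}. The learner therefore pays at least $\rho^4T$ in expectation. The best of the chosen points pays $\rho^4T-\Omega(\min\{T,\sqrt{M\tau T}\})$.
\end{proof}

\begin{thm}[Upper bounds]\label{thm:upper}
For every system and every fixed sequence of $G$-Lipschitz costs:
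\begin{enumerate}
\item[(a)] the perturbed leader rule satisfies
\[
\bE[\Reg]\le15GD\sqrt{M\tau T}+2GD\tau+10\tau T\epsilon;
\]
\item[(b)] if the costs are convex, the gradient rule satisfies $\Reg\le3GD\sqrt{\tau T}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:upper}. We next ask when the randomization in (a) can be dropped. The answer depends on the convexity of $\cZ$ alone.

\begin{thm}[Deterministic learners]\label{thm:det}
For any system, let $\Delta=\max_{z\in\conv\cZ}\dist(z,\cZ)$. For every deterministic proper learner, some sequence of affine $G$-Lipschitz costs gives
\[
\Reg\ge\frac{G\Delta}{2\tau}\Big\lfloor\frac T2\Big\rfloor .
\]
Hence deterministic proper learners can guarantee $o(T)$ regret on convex $G$-Lipschitz costs if and only if $\cZ$ is convex. On the system of Theorem~\ref{thm:lower}, the lower bound can be replaced by $GDT/176$.
\end{thm}
\begin{proof}
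Fix $\bar z\in\conv\cZ$. The adversary can compute $x_t$ before choosing $f_t$. Let $f_t(x)=G\langle d_t,x-\bar z\rangle$, where $d_t$ is the unit vector along $x_t-\bar z$, or zero if $x_t=\bar z$. The sum of these costs is affine and vanishes at $\bar z$, so its minimum over $\cZ$ is at most zero. Thus
\begin{equation}\label{eq:det}
\Reg\ge G\sum_{t=1}^T\|x_t-\bar z\|.
\end{equation}
Choose $\bar z$ with $\dist(\bar z,\cZ)=\Delta$, and let $z_t\in\cZ$ be the steady-state of $(K_t,v_t)$. Then $(I-A+BK_t)(x_t-z_t)=x_t-x_{t+1}$. By \eqref{eq:decay},
\begin{align*}
\Delta&\le\|x_t-\bar z\|+\tau\|x_t-x_{t+1}\|\\
&\le2\tau\big(\|x_t-\bar z\|+\|x_{t+1}-\bar z\|\big).
\end{align*}
Summing over odd $t<T$ proves the bound. Since $\cZ$ is compact, $\Delta>0$ unless $\cZ$ is convex. If it is convex, the gradient rule is proper and Theorem~\ref{thm:upper}(b) applies.

For the last claim, by scaling it suffices to treat \eqref{eq:hard}. Take $\bar z=(c/2,0)$. The function $\|p-c\|^2+2\|r\|$ equals $\rho^4-1/4$ at $\bar z$. It is $11$-Lipschitz on $\{\|p-c\|\le5\}$, a convex set that contains $\bar z$ and, by Lemma~\ref{lem:diss}, the trajectory. Hence \eqref{eq:diss1} gives $\sum_t\|x_t-\bar z\|\ge T/44\ge DT/176$. Now use \eqref{eq:det}.
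\end{proof}

The same proof applies, path by path, to a randomized proper learner whose adversary sees $x_t$ before choosing $f_t$. So when $\cZ$ is non-convex, the obliviousness assumed in \cite{hhal} cannot be dropped either.

Staying at $x_1$ is proper and has regret at most $GDT$. Together with Theorems~\ref{thm:lower} and \ref{thm:upper} (with $\epsilon=0$), this proves \eqref{eq:new} for every $T$. We summarize the case of long horizons.

\begin{cor}\label{cor:table}
Let $M\ge2$, $\kappa\ge1$, $0<\gamma\le1/8$ and $T\ge M\kappa/\gamma$. In the worst case over systems with $M$ inputs and benchmark diameter $D$, the minimax expected regret is, up to universal constants, $GD$ times the entry below. The scaled system \eqref{eq:hard} attains every entry.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
Learner & Convex costs & General costs\\ \hline
Proper, deterministic & $T$ & $T$\\
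Proper, randomized & $\sqrt{M\kappa T/\gamma}$ & $\sqrt{M\kappa T/\gamma}$\\
Unrestricted, randomized & $\sqrt{\kappa T/\gamma}$ & $\sqrt{M\kappa T/\gamma}$
\end{tabular}
\end{center}
In both columns the costs are $G$-Lipschitz.
\end{cor}

Finally, the $\sqrt T$ rate persists for proper learners when the costs are strongly convex, smooth and stochastic.

\begin{thm}[Quadratic costs]\label{thm:quad}
Consider \eqref{eq:hard} with $M\ge2$, $\kappa\ge1$ and $0<\gamma\le1/8$. Let $\chi_1,\chi_2,\dots$ be independent uniform signs, and let
\[
f_t(p,r)=\|p-c-\chi_te_1\|^2+5\|r\|^2 .
\]
Every proper learner has $\bE[\Reg]\ge\sqrt{T/3}-50/\gamma$, where the expectation includes the signs.
\end{thm}
\begin{proof}
The state $x_t$ is independent of $\chi_t$, and $\|r_t\|\ge\|q_t\|$. By \eqref{eq:diss2}, the learner's expected total cost is at least $(\rho^4+1)T-50/\gamma$. The points $((c\pm e_1)/2,0)$ belong to $\cZ$ and have total cost $(\rho^4+1)T\mp\sum_t\chi_t$. The claim follows from Lemma~\ref{lem:signs}.
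\end{proof}

\begin{remark}[Comparison with \eqref{eq:old}]\label{rem:compare}
The scale $\bar D$ in \cite{hhal} is the larger of a bound on the state and $\kappa\|B\|\max_{v\in\cU}\|v\|/\gamma$. One always has $D\le2\bar D$, and on \eqref{eq:hard} one can take $\bar D\le\kappa^2D$. So the factor $N^{3/2}\gamma^{-1}$ in \eqref{eq:old} can be lowered to $N^{1/2}\gamma^{-1/2}$, and for each fixed $\kappa$ no proper learner can lower either exponent further. We have shown the exponent of $\kappa$ to be optimal when the bound is expressed through $D$. We make no such claim for $\bar D$.
\end{remark}

\section{Conclusion}

For $M\ge2$ and $\gamma\le1/8$, we found the optimal worst-case regret of proper learners against the affine steady-state benchmark. The batched FTPL method of \cite{hhal} attains it for $T\ge M\kappa/\gamma$, once its noise is Gaussian and its oracle is accurate enough. Its randomization, its need for an oblivious adversary and a dependence on dimension are all unavoidable for proper learners, even with convex costs. For such costs, none of the three is needed when inputs are unrestricted.

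Our main lower bound gives the learner exactly the benchmark's $\gamma$, $\kappa$ and $\cU$. It would be useful to know how quickly the factor $\sqrt M$ fades when the learner's class is slightly larger. The optimal power of $\kappa$ in the normalization of Remark~\ref{rem:compare} is also left open.

\appendix

\subsection{Properties of the Hard System}\label{app:system}

For $y=(p,q)$ and $m\in\cB$, define
\[
\Gamma(y,m)\triangleq\|p-m\|^2-\rho^4\|m\|^2+\|q\|^2-2\rho\langle q,m\rangle .
\]
In the coordinates \eqref{eq:scaled}, the offset $v=(1-\rho^2)m$ adds $(v,\rho v)$ to the next state. Expanding the square shows that
\begin{equation}\label{eq:Gamma}
\|y-(v,\rho v)\|^2=\rho^2\|y\|^2+(1-\rho^2)\Gamma(y,m).
\end{equation}
We also use $b_t\triangleq\rho p_t-q_t$. By \eqref{eq:scaled}, whatever the input,
\begin{equation}\label{eq:b}
b_{t+1}=b_t+(1-\rho^2)q_t .
\end{equation}

\textbf{Proof of Lemma~\ref{lem:rigid}.}
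\emph{The gains.} Write $\bar A=A-BK$. If $\|\Lambda^{-1}\bar A\Lambda\|\le\rho$, then $P=\Lambda^{-1}$ shows that $K\in\cK$.

Conversely, let $K\in\cK$. Scale $P$ so that $\|P\|=1$, and put $Q=(P^\top P)^{-1}$. Then
\[
I\preceq Q\preceq\kappa^2I,\qquad \bar AQ\bar A^\top\preceq\rho^2Q .
\]
Let $E=[\,\rho I\ \ {-\kappa^{-1}I}\,]$ and $\tilde E=[\,I\ \ {-\rho\kappa^{-1}I}\,]$. We have $EB=0$, so $E\bar A=EA=\rho\tilde E$. Writing $Q$ in $M\times M$ blocks, we obtain
\[
0\preceq EQE^\top-\tilde EQ\tilde E^\top=(1-\rho^2)(\kappa^{-2}Q_{22}-Q_{11}),
\]
because the off-diagonal blocks cancel. Hence
\[
I\preceq Q_{11}\preceq\kappa^{-2}Q_{22}\preceq I,
\]
which forces $Q_{11}=I$ and $Q_{22}=\kappa^2I$. The positive semidefinite matrix $Q-I$ has a zero diagonal block, so $Q_{12}=0$. Thus $Q=\Lambda^2$, and $\bar AQ\bar A^\top\preceq\rho^2Q$ says that $\|\Lambda^{-1}\bar A\Lambda\|\le\rho$.

\emph{The steady-states.} At a steady-state $y$, \eqref{eq:scaled} gives $u=0$ and then $q=0$. If it is produced by $K\in\cK$ and $v=(1-\rho^2)m$, then $\|y-(v,\rho v)\|\le\rho\|y\|$. By \eqref{eq:Gamma}, this means $\|p-m\|\le\rho^2\|m\|$.

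Conversely, suppose that $\|p_0-m\|\le\rho^2\|m\|$ with $m\in\cB$. Squaring and multiplying by $1-\rho^4$ turns this into
\[
\|p_0-(1-\rho^4)m\|^2\le\rho^4\|p_0\|^2 .
\]
So there is a matrix $W$ with $\|W\|\le1$ and $\rho^2Wp_0=p_0-(1-\rho^4)m$. Define a gain $K$ by
\[
-(1+\rho^2)Kx=\rho W(\rho p+q)-p-\rho^3q .
\]
Under $u=-Kx$, the successor $y^+=(p^+,q^+)$ of $y$ satisfies
\[
p^++\rho q^+=\rho W(\rho p+q),\quad \rho p^+-q^+=\rho(p-\rho q).
\]
Adding the squared norms gives $(1+\rho^2)\|y^+\|^2\le\rho^2(1+\rho^2)\|y\|^2$, so $K\in\cK$. At $x=(p_0,0)$ we have $Kx=(1-\rho^2)m$. The offset $v=(1-\rho^2)m\in\cU$ therefore gives $u=0$, and $(p_0,0)\in\cZ$.

Finally, every point of $\cZ$ has norm at most $1+\rho^2$, and $(\pm(1+\rho^2)e_1,0)\in\cZ$. \hfill$\square$

\textbf{Proof of Lemma~\ref{lem:diss}.}
Set $y_0=0$ and $v_0=0$, and write $v_{t-1}=(1-\rho^2)m_t$ with $m_t\in\cB$. By Lemma~\ref{lem:rigid}, for all $t\ge1$,
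\begin{equation}\label{eq:step}
\|y_t-(v_{t-1},\rho v_{t-1})\|\le\rho\|y_{t-1}\|.
\end{equation}
Hence $\|y_t\|\le\rho\|y_{t-1}\|+\sqrt2(1-\rho^2)$, and by induction $\|y_t\|\le\sqrt2(1+\rho)\le2\sqrt2$.

Combining \eqref{eq:step} with \eqref{eq:Gamma} gives
\[
(1-\rho^2)\Gamma(y_t,m_t)\le\rho^2\big(\|y_{t-1}\|^2-\|y_t\|^2\big).
\]
The right side telescopes, so $\sum_{t=1}^T\Gamma(y_t,m_t)\le0$.

Let $a_t=2p_t-c-m_t$. Since $\|c-m_t\|^2=4\rho^4-1+\|m_t\|^2$, the parallelogram law gives
\begin{multline*}
\|p_t-c\|^2-\rho^4+\|p_t-m_t\|^2-\rho^4\|m_t\|^2\\
=\tfrac12\|a_t\|^2+(\rho^4-\tfrac12)(1-\|m_t\|^2)\ge\tfrac12\|a_t\|^2 .
\end{multline*}
Summing over $t$ and using $\sum_t\Gamma(y_t,m_t)\le0$, we get
\begin{equation}\label{eq:master}
\sum_{t=1}^T\big(\|p_t-c\|^2-\rho^4\big)\ge\sum_{t=1}^TV_t,
\end{equation}
where $V_t\triangleq\frac12\|a_t\|^2+\|q_t\|^2-2\rho\langle q_t,m_t\rangle$. As $V_t\ge-2\|q_t\|$, this proves \eqref{eq:diss1}.

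For \eqref{eq:diss2}, let $\beta_t=b_t-\rho c/2$, so that $\rho m_t=2\beta_t+2q_t-\rho a_t$. Then
\begin{align*}
V_t&=\tfrac12\|a_t\|^2+2\rho\langle q_t,a_t\rangle-3\|q_t\|^2-4\langle q_t,\beta_t\rangle\\
&\ge-5\|q_t\|^2-4\langle q_t,\beta_t\rangle .
\end{align*}
By \eqref{eq:b}, $2(1-\rho^2)\langle q_t,\beta_t\rangle\le\|\beta_{t+1}\|^2-\|\beta_t\|^2$. Also $\|\beta_{T+1}\|\le\sqrt2\|y_{T+1}\|+\sqrt3/2\le5$, and $1-\rho^2\ge\gamma$. Therefore $4\sum_t\langle q_t,\beta_t\rangle\le50/\gamma$. Substituting into \eqref{eq:master} proves \eqref{eq:diss2}. \hfill$\square$

\textbf{Proof of Lemma~\ref{lem:motion}.}
We have $\rho(p_t-\hat p)=q_t+b_t-b_{t_0}$. By \eqref{eq:b}, $\|b_t-b_{t_0}\|\le2\gamma\sum_{j\in\mathcal I}\|q_j\|$ for $t\in\mathcal I$. Summing over at most $\tau$ steps gives
\[
\sum_{t\in\mathcal I}\|p_t-\hat p\|\le\frac{1+2\kappa}{\rho}\sum_{t\in\mathcal I}\|q_t\|\le\frac3\rho\sum_{t\in\mathcal I}\|r_t\|,
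\]
and $3/\rho\le24/7<4$. \hfill$\square$

\subsection{Some Helpful Lemmas}

\begin{lem}\label{lem:signs}
A sum $S$ of $\nu$ independent uniform signs satisfies $\bE|S|\ge\sqrt{\nu/3}$.
\end{lem}
\begin{proof}
H\"older's inequality gives $\nu=\bE S^2\le(\bE|S|)^{2/3}(\bE S^4)^{1/3}$, and $\bE S^4\le3\nu^2$.
\end{proof}

\begin{lem}[Packing]\label{lem:pack}
Let $M\ge2$ and $k=\lceil M/12\rceil$. The sphere $\Sigma$ contains $2^k$ points at pairwise distance at least $1/2$.
\end{lem}
\begin{proof}
Take a maximal subset of $\{\pm1\}^{M-1}$ with pairwise Hamming distances at least $(M-1)/4$. The Hamming balls of that radius around its elements cover the cube. By Hoeffding's inequality, each covers a fraction at most $e^{-(M-1)/8}$. So the subset has at least $e^{(M-1)/8}$ elements, and in particular at least two. This suffices for $M\le12$. For $M\ge13$, we have $k\le(M-1)/6$, and hence $2^k\le e^{(M-1)/8}$. Dividing by $\sqrt{M-1}$ gives unit vectors $m\in\cB$ at pairwise distance at least $1$. Take the points $(c+m)/2$.
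\end{proof}

The next two lemmas concern the algorithms of Section~\ref{sec:algo}. For the analysis, let either rule produce one extra target $z^{N_H+1}$. Put $d_n=\|z^{n+1}-z^n\|$, and let $z^\star$ minimize $\sum_tf_t$ over $\cZ$. Let $G_n$ be $G$ times the length of batch $n$. Then $F_n$ is $G_n$-Lipschitz, $G\le G_n\le2G\tau$, and $\sum_nG_n=GT$. All sums over $n$ run from $1$ to $N_H$.

\begin{lem}[Tracking]\label{lem:track}
Under either rule,
\begin{multline*}
\Reg\le\sum_n\big(F_n(z^n)-F_n(z^\star)\big)\\
+2G\tau\Big(\|x_1-z^1\|+\sum_nd_n\Big).
\end{multline*}
\end{lem}
\begin{proof}
Let $\delta_n=\|x_{(n-1)H+1}-z^n\|$. During batch $n$, each step multiplies $x_t-z^n$ by $A-BK^n$. By \eqref{eq:decay}, the norms $\|x_t-z^n\|$ in this batch sum to at most $\tau\delta_n$. By \eqref{eq:H}, $\delta_{n+1}\le\delta_n/2+d_n$ for $n<N_H$. Hence $\sum_n\delta_n\le2(\delta_1+\sum_nd_n)$. The claim follows because the costs are $G$-Lipschitz.
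\end{proof}

Let $\omega=\bE\max_{z\in\cZ}\langle\xi,z\rangle$ be the Gaussian width of $\cZ$. By Lemma~\ref{lem:geom}, $\langle\xi,z-x_1\rangle$ is at most $D$ times the norm of the projection of $\xi$ onto $\cS$. Hence $0\le\omega\le D\sqrt M$.

\begin{lem}[Stability, cf.\ \cite{hazan}]\label{lem:stab}
Under the perturbed leader rule, $\bE[d_n]\le4\pi G_n\omega/s+2\epsilon/G_n$.
\end{lem}
\begin{proof}
Let $\varphi(\zeta)=\min_{z\in\cZ}\{\langle\zeta,z\rangle+\sum_{j<n}F_j(z)\}$. The oracle guarantee gives $\Psi_n(z^n)\le\varphi(\sigma)+\epsilon$. It also gives $\Psi_{n+1}(z^{n+1})\le\Psi_{n+1}(z^n)+\epsilon$, and so
\[
\Psi_n(z^{n+1})\le\varphi(\sigma)+2\epsilon+G_nd_n .
\]
Let $\xi'$ be an independent copy of $\xi$, and let $\alpha=2\sqrt{2\pi}\,G_n$. Using $z^n$ and $z^{n+1}$ as candidates,
\begin{multline*}
\varphi(\sigma+\alpha\xi')\le\varphi(\sigma)+2\epsilon+G_nd_n\\
+\alpha\min\{\langle\xi',z^n\rangle,\langle\xi',z^{n+1}\rangle\}.
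\end{multline*}
The minimum has mean $-d_n/\sqrt{2\pi}$ over $\xi'$. Therefore
\[
G_n\bE[d_n]\le\bE\varphi(\sigma)-\bE\varphi(\sigma+\alpha\xi')+2\epsilon .
\]
The vector $\sigma+\alpha\xi'$ has the law of $s'\xi$, where $s'=\sqrt{s^2+\alpha^2}\le s+\alpha^2/(2s)$. Moreover, $\varphi(s'\xi)\ge\varphi(s\xi)+(s'-s)\min_{z\in\cZ}\langle\xi,z\rangle$. So the difference of expectations above is at most $\alpha^2\omega/(2s)=4\pi G_n^2\omega/s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Scaling $\cU$ scales $\cZ$ and all proper trajectories by the same factor, and the costs can be rescaled accordingly. It therefore suffices to treat \eqref{eq:hard}, where $D\le4$, with $G=11$. We begin with (a).

\textbf{The bumps:} Let $k=\lceil M/12\rceil$, and index the points of Lemma~\ref{lem:pack} as $p^\theta$, $\theta\in\{\pm1\}^k$. Define
\[
\phi(p)=\tfrac1{128}\big(\max\{0,1-16\|p\|^2\}\big)^2 .
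\]
This function is continuously differentiable and vanishes for $\|p\|\ge1/4$. For $\|p\|<1/4$,
\begin{align*}
\nabla\phi(p)&=-\tfrac12(1-16\|p\|^2)\,p,\\
\nabla^2\phi(p)&=-\tfrac12(1-16\|p\|^2)I+16pp^\top ,
\end{align*}
so $\|\nabla\phi\|\le1/8$ and $\|\nabla^2\phi\|\le1$. For $i\le k$, set
\[
g_i(p)=\sum_\theta\theta_i\,\phi(p-p^\theta).
\]
The open balls of radius $1/4$ around the points $p^\theta$ are disjoint. Hence $g_i$ is $\frac18$-Lipschitz, $\nabla g_i$ is $1$-Lipschitz, and $g_i(p^\theta)=\theta_i/128$. Also $g_i(p)=0$ when $\|p-c\|\ge5/4$.

Let $h(p)=\|p-c\|^2$ when $\|p-c\|\le5$, and $h(p)=10\|p-c\|-25$ otherwise. This function is convex and $10$-Lipschitz. On $\{\|p-c\|<5\}$, the gradient $2(p-c)\pm\nabla g_i(p)$ of $h\pm g_i$ is monotone. On $\{\|p-c\|>5/4\}$, we have $h\pm g_i=h$. So $h\pm g_i$ is convex near every point, and is therefore convex.

\textbf{The costs:} Put
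\begin{align*}
\ell&=\min\{T,\lfloor\tau\rfloor\},& n_b&=\lfloor T/\ell\rfloor,\\
k'&=\min\{k,n_b\},& \nu&=\lfloor n_b/k'\rfloor .
\end{align*}
Split the first $k'\nu\ell$ steps into $k'\nu$ consecutive blocks of length $\ell$. Give block $j$ a type $i(j)\in\{1,\dots,k'\}$, using each type $\nu$ times, and an independent uniform sign $\chi_j$. Let $\psi_t=\chi_jg_{i(j)}$ for $t$ in block $j$, and let $\psi_t=0$ after the last block. Define
\begin{equation}\label{eq:costs}
f_t(p,r)=h(p)+\psi_t(p)+3\|r\|.
\end{equation}
These costs are convex. They are $11$-Lipschitz because $(10+\frac18)^2+9\le121$.

\textbf{The learner's cost:} Fix the learner's seed. By Lemma~\ref{lem:diss}, $\|p_t-c\|\le2\sqrt2+\sqrt3<5$, so $h(p_t)=\|p_t-c\|^2$. Since $\|q_t\|\le\|r_t\|$, \eqref{eq:diss1} gives
\begin{equation}\label{eq:partA}
\sum_th(p_t)\ge\rho^4T-2\sum_t\|r_t\|.
\end{equation}
Let $\hat p_j$ be the point $\hat p$ of Lemma~\ref{lem:motion} for block $j$. That lemma and the Lipschitz bound on $g_i$ give
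\begin{equation}\label{eq:partB}
\sum_t\psi_t(p_t)\ge\ell\sum_j\chi_jg_{i(j)}(\hat p_j)-\frac12\sum_t\|r_t\|.
\end{equation}
The point $\hat p_j$ is a function of the first state of block $j$, and so depends only on $\chi_1,\dots,\chi_{j-1}$. Each term $\chi_jg_{i(j)}(\hat p_j)$ therefore has mean zero. Adding \eqref{eq:partA}, \eqref{eq:partB} and $3\sum_t\|r_t\|$, we obtain
\begin{equation}\label{eq:learner}
\bE_\chi\sum_tf_t(x_t)\ge\rho^4T .
\end{equation}

\textbf{The benchmark's cost:} Let $S_i$ be the sum of the $\nu$ signs of type $i$. Each $(p^\theta,0)$ lies in $\cZ$, and
\[
\sum_tf_t(p^\theta,0)=\rho^4T+\frac{\ell}{128}\sum_{i\le k'}\theta_iS_i .
\]
Choose $\theta$ so that $\theta_iS_i=-|S_i|$ for all $i\le k'$. By \eqref{eq:learner}, Lemma~\ref{lem:signs} and $\nu\ge n_b/(2k')$,
\[
\bE_\chi[\Reg]\ge\frac{\ell k'}{128}\sqrt{\frac\nu3}\ge\frac{\ell\sqrt{n_bk'}}{128\sqrt6}.
\]

\textbf{Putting the bounds together:} We always have $\ell n_b\ge T/2$. If $k'=n_b$, then $\ell\sqrt{n_bk'}\ge T/2$. Otherwise $k'=k$ and $n_b\ge2$, so $\ell=\lfloor\tau\rfloor$. As $\tau\ge8$, this is at least $8\tau/9$, and
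\[
\ell\sqrt{n_bk}\ge\sqrt{\frac{8\tau}9\cdot\frac T2\cdot\frac M{12}}=\sqrt{\frac{M\tau T}{27}} .
\]
In both cases,
\[
\bE_\chi[\Reg]\ge\frac{\min\{T,\sqrt{M\tau T}\}}{1630}.
\]
This holds for every seed. After averaging over the seed, some fixed choice of signs achieves the same bound. Since $GD\le44$ and $44\cdot1630<10^5$, part (a) follows.

The constant has room to spare, so the costs can also be made differentiable. Replacing $\|r\|$ by $\sqrt{\|r\|^2+\delta^2}$ changes the regret by at most $3\delta T$, and $\delta>0$ is arbitrary.

\textbf{Parts (b) and (c):} Properness was used only for \eqref{eq:partA}. For (b), delete $h$ from \eqref{eq:costs}. The term $\rho^4T$ then disappears from both the learner's and the benchmark's cost, and the rest is unchanged.

For (c), delete $h$ and take $k=1$, $p^{\pm1}=(c\pm e_1)/2$ and $g_1(p)=\langle e_1,p\rangle/64$. The costs are convex, $g_1$ is $\frac18$-Lipschitz, and $g_1(p^{\pm1})=\pm1/128$. The same computation gives the bound with $M$ replaced by $1$. \hfill$\square$

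\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{Part (a):} Since $z^n$ minimizes $\Psi_n$ to within $\epsilon$,
\[
F_n(z^{n+1})\le\Psi_{n+1}(z^{n+1})-\Psi_n(z^n)+\epsilon .
\]
Sum over $n$ and compare $z^{N_H+1}$ with $z^\star$ to get
\[
\sum_n\big(F_n(z^{n+1})-F_n(z^\star)\big)\le\langle\sigma,z^\star-z^1\rangle+(N_H+1)\epsilon .
\]
The point $z^\star$ does not depend on $\sigma$, so the right side has mean at most $s\omega+2T\epsilon$. Also $F_n(z^n)-F_n(z^{n+1})\le2G\tau d_n$. Lemmas~\ref{lem:track} and \ref{lem:stab} now give
\begin{align*}
\bE[\Reg]&\le s\omega+2T\epsilon+2GD\tau+4G\tau\sum_n\bE[d_n]\\
&\le s\omega+\frac{16\pi G^2\tau T\omega}{s}+2GD\tau+10\tau T\epsilon .
\end{align*}
With $s=4G\sqrt{\pi\tau T}$, the first two terms sum to $8\sqrt\pi\,G\omega\sqrt{\tau T}\le15GD\sqrt{M\tau T}$.

\textbf{Part (b):} Projection onto $\conv\cZ$ is non-expansive. Hence $d_n\le\eta G_n$, and by convexity
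\begin{multline*}
F_n(z^n)-F_n(z^\star)\le\langle\nabla_n,z^n-z^\star\rangle\\
\le\frac{\|z^n-z^\star\|^2-\|z^{n+1}-z^\star\|^2}{2\eta}+\frac{\eta G_n^2}2 .
\end{multline*}
We have $\sum_nG_n^2\le2G^2\tau T$ and $z^1=x_1$. Lemma~\ref{lem:track} therefore gives
\[
\Reg\le\frac{D^2}{2\eta}+3\eta G^2\tau T=\sqrt6\,GD\sqrt{\tau T},
\]
which is at most $3GD\sqrt{\tau T}$. \hfill$\square$

\end{document}
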